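# Online Gibbs Methods for Generalized Nash Equilibrium Problems: Feasible Learning without Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

When a game with a shared constraint is played repeatedly, the actions open to one player move with the choices of the others. We ask whether the players can learn without ever leaving the feasible set, if none of them knows the constraint, sees another player's action, or can send a message. We show that both basic guarantees of learning in games survive.

First, in every finite game with an arbitrary shared constraint, players who take turns running exponential weights on their feasible actions never violate the constraint, and each has regret $\tilde O(\sqrt T)$. Regret against an action is counted over the rounds in which that action was feasible. Consequently, every such game has a coarse correlated equilibrium supported on feasible profiles, and an approximate one can be learned in polynomial time from any feasible start.

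Second, in every monotone game on a convex body, one bit of information about the constraint per player and round suffices to keep all iterates feasible and converge almost surely to a generalized Nash equilibrium. In strongly monotone games the distance to equilibrium is $\tilde O(t^{-1/2})$, which is optimal up to logarithms for noisy gradients.

## 1 Introduction

This paper concerns repeated games in which the players are bound by a common constraint that must hold in every round. Learning in ordinary games rests on two facts. In any game, players who see only their own losses can all achieve sublinear regret (Hannan, 1957; Hart and Mas-Colell, 2000). In a monotone game, suitable gradient methods lead them to an equilibrium (Rosen, 1965; Facchinei and Pang, 2003). In a *generalized Nash equilibrium problem* (GNEP), the joint action must lie in a set $\mathfrak C$ that is not a product, and neither argument carries over. Independent randomization leaves $\mathfrak C$, and no single player can compute a projection onto it.

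Sachs, Hadiji, van Erven and Staudigl (2024) posed the problem of learning in a GNEP while keeping every iterate feasible. They solved it for *benign* games. In these games the equilibrium lies in the relative interior of $\mathfrak C$, and each player's negative gradient points towards its equilibrium action whatever the others do. Their players know $\mathfrak C$ and exchange a set in each round. They ask for larger classes of games, and for a method in which the players need not be numbered.

We remove the benign condition, the knowledge of $\mathfrak C$, and the communication. In each round $t$, each player $i$:

1. plays an action $x_t^{(i)}$, at the same time as the others;
2. receives feedback on its own loss;
3. receives feedback on which of its own actions would have been feasible in this round.

The players share a round counter and a feasible starting point, and their randomness is private. We obtain the following results.

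1. **No regret in every finite GNEP.** With $n$ players, $N$ actions each, and any constraint set, all iterates are feasible and every player has regret $\tilde O(n^{3/2}\sqrt{NT})$ (Theorem 5.1). A variant has regret $O((nT)^{3/4}\log N)$. Neither bound depends on the geometry of $\mathfrak C$.
2. **Convergence in every monotone GNEP on a convex body.** With noisy gradients and one feasibility bit per round, all iterates are feasible and the actual play converges almost surely to an equilibrium, which may lie on the boundary (Theorem 4.2). The same method has regret $\tilde O(\sqrt T)$ for adversarial convex losses (Theorem 5.3). It has a variant for players who are not numbered (Proposition 4.5).
3. **Limits.** Taking turns with projected gradient steps can fail in a strongly monotone game (Proposition 4.3). A polynomial dependence on the thinness of $\mathfrak C$ is necessary for convergence (Proposition 4.4). Sublinear internal regret is impossible (Example A.1).

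Both methods come from one idea. Each player keeps a private weight function on its own actions, and the joint play performs Gibbs sampling from the product of these weights conditioned on $\mathfrak C$. A step of this sampler needs only one player's weights and feasible set.

**Practical Relevance.** A generator can be told whether a change of its own output would have been admissible, without learning the network model or its competitors' schedules. A transmitter can sense which channels are free without knowing the interference graph. In the second example $\mathfrak C$ is the set of proper colorings of a graph, and it has no convex structure.

**Related Work.** Shared constraints go back to Debreu (1952) and Rosen (1965). Most distributed methods work with the functions that define the constraint, through multipliers or penalties, and obtain feasibility in the limit (Yi and Pavel, 2019; Sun and Hu, 2020; Tatarenko and Kamgarpour, 2025). Yin (2026) studies methods that do not exchange multipliers.

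Besides Sachs et al. (2024), the closest work is Jordan and Kamgarpour (2025). They keep all iterates feasible without communication in potential games, and find an $\varepsilon$-equilibrium among the first $O(\varepsilon^{-3})$ iterates. Their players observe the values and gradients of smooth constraint functions, which need not be jointly convex. To our knowledge, no earlier result covers general monotone games, or regret in general finite games, under the protocol above.

Our regret is the sleeping-experts regret of Freund et al. (1997) and Blum and Mansour (2007). Schwarz et al. (2026) use sleeping regret in games where availability is random and exogenous. Bernasconi et al. (2025) prove that coarse correlated equilibria are PPAD-complete when constraints are imposed in expectation. Their solution concept differs from ours, which imposes the constraint on each realized profile.

The proofs borrow several ideas.

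- Liu et al. (2024) show that a Markov chain can be useful long before it mixes.
- Explicit invariant measures on an extended state space are known for self-repelling diffusions (Tarrès, Tóth and Valkó, 2012). Volume preservation is known for regularized learning (Mertikopoulos, Papadimitriou and Piliouras, 2018).
- Gaussians restricted to a convex set are a primitive of proximal sampling (Lee, Shen and Tian, 2021).
- Coordinate walks in convex bodies were analyzed by Laddha and Vempala (2021) and Narayanan and Srivastava (2022), and from cold starts by Narayanan, Rajaraman and Srivastava (2023) and Fernandez (2026). Our walk and target differ, so we prove the bound we need. Using many scales near the boundary is an idea from the last two works.

**Outline.** Section 2 defines the two classes of games, and Section 3 gives the algorithms. Section 4 treats feasibility and convergence, and Section 5 treats regret. All proofs are in the appendices.

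**Notation.** Subscripts index time and bracketed superscripts index players. The actions of all players other than $i$ are $x^{(-i)}$. Vector norms are Euclidean. We write $A\lesssim B$ if $A\le cB$ for a universal constant $c$, and $\tilde O$ hides logarithmic factors. Throughout, $\delta\in(0,1)$ is a confidence parameter.

## 2 Generalized Nash Equilibrium Problem

### 2.1 Setting

There are $n$ players with losses $\nu^{(i)}$ and a shared constraint set $\mathfrak C$. The feasible set of player $i$ is
$$\mathcal X^{(i)}(x^{(-i)})=\{a:(a,x^{(-i)})\in\mathfrak C\}.$$

**Definition 2.1.** A profile $x\in\mathfrak C$ is an *$\varepsilon$-generalized Nash equilibrium* ($\varepsilon$-GNE) if $\nu^{(i)}(x)\le\nu^{(i)}(a,x^{(-i)})+\varepsilon$ for all $i$ and all $a\in\mathcal X^{(i)}(x^{(-i)})$. For $\varepsilon=0$ it is a GNE.

**Assumption 2.2 (Finite GNEP).**

1. Player $i$ has an action set $A^{(i)}$ of size at most $N$, where $N\ge2$. The set $\mathfrak C\subseteq\prod_iA^{(i)}$ is arbitrary, and play starts at some $x_1\in\mathfrak C$.
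2. The losses map $\mathfrak C$ to $[0,1]$.
3. After round $t$, player $i$ observes $\mathcal X^{(i)}(x_t^{(-i)})$ and its own loss at each action in this set.

The instantaneous regret for an action $a$ at a profile $x$ is
$$r^{(i)}(a;x)=\begin{cases}\nu^{(i)}(x)-\nu^{(i)}(a,x^{(-i)})&\text{if }a\in\mathcal X^{(i)}(x^{(-i)}),\\0&\text{otherwise.}\end{cases}$$

**Definition 2.3.** The *regret* of player $i$ is $\mathrm{Reg}^{(i)}_T=\max_{a\in A^{(i)}}\sum_{t\le T}r^{(i)}(a;x_t)$. A distribution on $\mathfrak C$ is an *$\varepsilon$-coarse correlated equilibrium* ($\varepsilon$-CCE) if $\mathbb E\,r^{(i)}(a;x)\le\varepsilon$ for all $i$ and $a$.

In a CCE, no player gains from the rule "play $a$ whenever it is allowed, and otherwise act as before."

**Assumption 2.4 (Convex GNEP).**

1. The set $\mathfrak C\subset\mathbb R^d=\prod_i\mathbb R^{d^{(i)}}$ is compact and convex, has diameter at most $1$, and contains the cube $[-1/\rho,1/\rho]^d$. The players know $d$ and $\rho$.
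2. Each loss is convex and differentiable in the player's own action. The map $F=(\nabla_{x^{(i)}}\nu^{(i)})_{i}$ is continuous, and $\|F\|\le1$ on $\mathfrak C$.
3. Player $i$ observes its block $g_t^{(i)}$ of a vector $g_t$ with $\|g_t\|\le1$. Given the past and $x_t$, the mean of $g_t$ is $F(x_t)$.
4. After round $t$, player $i$ may name one action and learns whether it lies in $\mathcal X^{(i)}(x_t^{(-i)})$.

The bounds equal to $1$ only fix the units. The origin is a strictly feasible starting point, and $\rho\ge2\sqrt d$ measures how thin $\mathfrak C$ is around it. The boundary of $\mathfrak C$ need not be smooth.

### 2.2 Relation to existing assumptions

If $\mathfrak C$ is a product, Definition 2.3 gives the usual external regret and the usual CCE. For any $\mathfrak C$, a point mass is a CCE exactly when it is a GNE. For an action that is feasible in every round, the sum in the regret is the one used by Sachs et al. (2024). Our definition remains informative when there is no such action.

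In a convex GNEP, let
$$\mathrm{Gap}(x)=\max_{v\in\mathfrak C}\langle F(x),x-v\rangle .$$
Taking $v=(a,x^{(-i)})$ and using convexity shows that every $x\in\mathfrak C$ is a $\mathrm{Gap}(x)$-GNE. A point with gap zero is a *variational equilibrium*.

The game is *monotone* if $\langle F(x)-F(x'),x-x'\rangle\ge0$ on $\mathfrak C$. It is *$\mu$-strongly monotone* if this quantity is at least $\mu\|x-x'\|^2$. We call it *$\mu$-stable* if some $u\in\mathfrak C$ satisfies
$$\langle F(x),x-u\rangle\ge\mu\|x-u\|^2\qquad\text{for all }x\in\mathfrak C.\tag{1}$$
Then $u$ is the unique variational equilibrium.

Strongly monotone games are stable. So are the benign games of Sachs et al. (2024), and hence their strongly benign games. Indeed, their angular condition and their lower bound on the gradient norm give (1) for each player separately.

## 3 Online Gibbs Methods: Algorithms

Except in Section 4.2, each player knows $n$ and its own index.

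**A Naive Algorithm: Taking Turns.** Suppose only one player changes its action per round, and it moves within its current feasible set. Then every iterate is feasible. The difficulty is to learn under this rule, because the others respond to a player's action while that player waits, and their actions may block its next move. Section 4.1 shows that gradient steps in turn can fail for this reason.

### 3.1 Finite games

**Algorithm 1 (Gibbs–Hedge, player $i$).** Set $\theta_1^{(i)}(a)=0$ for all $a\in A^{(i)}$. For $t=1,\dots,T$:

1. Play $x_t^{(i)}$.
2. Set $\theta^{(i)}_{t+1}(a)=\theta^{(i)}_t(a)+\eta\,r^{(i)}(a;x_t)$ for all $a$.
3. If $t\equiv i\pmod n$, draw $x^{(i)}_{t+1}$ from $\mathcal X^{(i)}(x_t^{(-i)})$ with probabilities proportional to $\exp\theta^{(i)}_{t+1}(a)$. Otherwise set $x_{t+1}^{(i)}=x_t^{(i)}$.

In the *$\ell$-delayed* variant, the rounds are split into blocks of length $\ell$. Every draw made during a block uses the scores $\theta$ from the beginning of that block.

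### 3.2 Convex games

Here the weight function of player $i$ is a narrow Gaussian around a private *anchor* $y^{(i)}$. The anchors take gradient steps and may leave $\mathfrak C$. The play follows them inside $\mathfrak C$.

The method runs in phases $k=1,2,\dots$ with step sizes $\eta_k$ and regularization weights $\lambda_k\in[0,1]$. We always require $\frac1{4k}\le\eta_k\le\frac14$ and $\eta_k\le2\eta_{k+1}$. The *default schedule* is
$$\eta_k=\frac1{4\sqrt k},\qquad\lambda_k=\eta_k\log^2(k+1).$$
For a sufficiently large universal constant $c_0$, put
$$R_k=4\eta_k,\qquad\Lambda_k=c_0\big(d\log\rho+\log(k/\delta)\big),\qquad m_k=1+n\lceil c_0\,n\rho^2\Lambda_k^3\rceil .$$
Phase $k$ is a set $\mathcal P_k$ of $m_k=\tilde O(n^2\rho^2d^3)$ consecutive rounds. Below, $W$ and $W'$ are fresh random vectors whose coordinates are independent with density $p(w)=\cos^2(\pi w/2)$ on $[-1,1]$.

**Algorithm 2 (Gibbs gradient method, player $i$).** Set $y_1^{(i)}=z_1^{(i)}=0$. In phase $k$:

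1. *Restart.* In the first round, play $(1-R_k)z_k^{(i)}+R_kW/\rho$.
2. *Walk.* The remaining rounds are assigned to players $1,\dots,n$ cyclically. Repeat the previous action $x^{(i)}$, except that in each own round, with probability $1/(2n)$, attempt a move as follows. Draw $\tau$ uniformly from $[0,13\Lambda_k]$ and set
$$\xi=\frac{R_ke^{-\tau}}{\Lambda_k\rho}(W'-W).$$
Ask whether $x^{(i)}+\xi$ was feasible in the preceding round. If so, switch to it with probability
$$\min\Big\{1,\ \exp\Big(\frac{\Lambda_k}{2R_k^2}\big(\|x^{(i)}-y_k^{(i)}\|^2-\|x^{(i)}+\xi-y_k^{(i)}\|^2\big)\Big)\Big\}.$$
3. *Update.* Let $z_{k+1}^{(i)}$ be the last action of the phase, and set
$$y^{(i)}_{k+1}=z^{(i)}_{k+1}-\frac{\eta_k}{m_k}\sum_{t\in\mathcal P_k}\big(g_t^{(i)}+\lambda_kx_t^{(i)}\big).$$

## 4 Online Gibbs Methods: Feasibility and Convergence

**Theorem 4.1 (Feasibility).** Suppose all players follow Algorithm 1 or its delayed variant under Assumption 2.2, or all follow Algorithm 2 under Assumption 2.4. Then $x_t\in\mathfrak C$ for every $t$ and every outcome of the random choices.

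**Theorem 4.2 (Convergence).** Let Assumption 2.4 hold and let all players follow Algorithm 2.

1. Suppose the game is monotone and the default schedule is used. Then $x_t$ converges almost surely to the variational equilibrium of least norm.
2. Suppose the game is $\mu$-stable with $\mu\in(0,1]$. Take $\lambda_k=0$ and $\eta_k=\min\{\frac14,\frac2{\mu k}\}$. With probability at least $1-\delta$, for all $t$,
$$\|x_t-u\|^2\lesssim\frac{m_t\log(2t/\delta)}{\mu^2t}=\tilde O\Big(\frac{n^2\rho^2d^3}{\mu^2t}\Big).$$
3. Suppose the game is monotone and $F$ is $L$-Lipschitz with $L\ge1$. For $\varepsilon\in(0,1)$, take $\lambda_k=\varepsilon/2$ and $\eta_k=\min\{\frac14,\frac4{\varepsilon k}\}$. With probability at least $1-\delta$, every iterate after round $\tilde O(n^2\rho^2d^3L^2\varepsilon^{-4})$ is an $\varepsilon$-GNE.

Part 2 extends the $T^{-1/2}$ distance bound of Sachs et al. (2024) from benign games to all stable games, at the cost of polynomial factors in $n$, $d$ and $\rho$. Its dependence on $t$ is optimal up to logarithms, because the case $F(x)=x-u$ with noisy gradients is the problem of estimating a mean.

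The proof is in Appendix C. At the end of phase $k$, the profile is nearly a Gaussian around $y_k$ conditioned on $\mathfrak C$. Its mean displacement from $y_k$ is approximately an inward normal of $\mathfrak C$. Each player sees its own block of the displacement, and all blocks are on the same scale. This replaces the common multiplier that primal-dual methods have to communicate.

### 4.1 Comparison to Alternating Gradient Descent

A simpler method lets the players in turn perform
$$x^{(i)}\leftarrow\mathrm{Proj}_{\mathcal X^{(i)}(x^{(-i)})}\big(x^{(i)}-\eta_jF^{(i)}(x)\big)\tag{Alt-GD}$$
in sweep $j$. Sachs et al. (2024) use it as a baseline. Gauss–Seidel methods are known to fail on some GNEPs (Nie, Tang and Xu, 2020). For (Alt-GD), strong monotonicity and small steps do not prevent failure.

**Proposition 4.3.** There are a strongly monotone three-player game with quadratic losses on a polytope, an interior starting point, and constants $\bar\eta,c>0$ with the following property. For every sequence of step sizes in $(0,\bar\eta]$, all iterates of (Alt-GD) have distance at least $c$ from every GNE.

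A polynomial dependence on $n$ and $\rho$ is unavoidable when the constraint is unknown.

**Proposition 4.4.** Let $n=d\ge2$ and $\rho\ge8\sqrt n$. Consider any method whose iterates are almost surely feasible on every instance of Assumption 2.4 with these parameters. There is a $1$-strongly monotone instance with a unique GNE $u$ on which, almost surely, $\|x_t-u\|\ge1/4$ for all $t\le\sqrt n\rho/32$. This holds even if the players know the losses, observe their whole feasible sets, and pool their information.

Both proofs are in Appendix A.

### 4.2 Players without identities

Modify Algorithm 2 in three ways.

- Replace $\rho$ by $2n\rho$.
- Let a sweep of the walk have $H=\lceil n^2/\delta\rceil$ rounds instead of $n$. Each player draws its position in the sweep uniformly at random, once.
- Before a move, ask whether the whole segment from $x^{(i)}-(n-1)\xi$ to $x^{(i)}+n\xi$ was feasible.

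**Proposition 4.5.** The modified method is always feasible, even when several players move at once. With probability at least $1-\delta$ the positions are distinct. Conditionally on this event, Theorems 4.2 and 5.3 hold with the new phase lengths $m_k=\tilde O(n^5\rho^2d^3/\delta)$.

## 5 Regret Minimization

We now drop all structure on the losses and on the constraint.

**Theorem 5.1 (No regret in every finite GNEP).** Let Assumption 2.2 hold.

1. Suppose all players follow Algorithm 1 with $\eta=(n^3T)^{-1/2}$. With probability at least $1-\delta$, for all $i$ and all $t\le T$,
$$\mathrm{Reg}^{(i)}_t\lesssim n^{3/2}\sqrt{T\big(N\log(2T)+\log(1/\delta)\big)}.$$
2. Suppose all players follow the $\ell$-delayed variant with $\ell=\lceil\sqrt{n^3T}\rceil$ and $\eta=(\ell T)^{-1/2}$. With probability at least $1-\delta$, for all $i$,
$$\mathrm{Reg}^{(i)}_T\lesssim(nT)^{3/4}\log(N/\delta).$$

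Both statements remain true if the losses change from round to round according to any sequence fixed in advance.

For changing losses, the order $\sqrt T$ is optimal already for one player.

The classical sleeping-experts bound does not give this result. It requires a fresh draw after the feasible set is revealed, which happens in only one round out of $n$. Nor can we wait for the Gibbs sampler to mix, since it may mix exponentially slowly or not be irreducible.

The proof, in Appendix D, rests on the identity $r^{(i)}(x^{(i)};x)=0$: the score of the action being played does not change. It follows that the measure
$$\mathbf 1\{x\in\mathfrak C\}\exp\Big(\sum_i\theta^{(i)}(x^{(i)})\Big)\,d\theta$$
on profiles and scores is exactly invariant under the whole learning process. Its mass on the relevant range of scores bounds how far, summed over time, the actions can be from fresh draws.

**Corollary 5.2.** Every finite GNEP with $\mathfrak C\neq\varnothing$ has a CCE. From any feasible profile, Algorithm 1 produces an $\varepsilon$-CCE with probability at least $1-\delta$ in $\tilde O(n^3N/\varepsilon^2)$ rounds. If it is restarted from the current profile with horizons $2,4,8,\dots$, the empirical distribution of play converges almost surely to the set of CCEs.

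Such a game need not have a GNE, and the corollary cannot be strengthened to correlated equilibria. Example A.1 shows both.

In convex games, Algorithm 2 also has no regret in the sense of Sachs et al. (2024). Monotonicity is not needed.

**Theorem 5.3.** Let items 1 and 4 of Assumption 2.4 hold. Let the vectors $g_t$, with $\|g_t\|\le1$, be chosen by an adversary who sees the past and $x_t$. Suppose all players follow Algorithm 2 with the default schedule. With probability at least $1-\delta$, for all $T$, all $i$ and all $u^{(i)}\in\bigcap_{t\le T}\mathcal X^{(i)}(x_t^{(-i)})$,
$$\sum_{t\le T}\langle g_t^{(i)},x_t^{(i)}-u^{(i)}\rangle\lesssim\sqrt{m_TT}\,\log^2(2nT/\delta)=\tilde O\big(n\rho d^{3/2}\sqrt T\big).$$
On the same event, this bound also holds for $\sum_{t\le T}\langle g_t,x_t-u\rangle$ for all $u\in\mathfrak C$.

Thus a single schedule gives feasibility, $\tilde O(\sqrt T)$ regret in every convex game, and convergence in every monotone game.

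## 6 Discussion and Future Work

**Dependence on the number of actions.** We obtain the order $\sqrt T$ with a factor $\sqrt N$, and a factor $\log N$ with the order $T^{3/4}$. We do not know whether $\mathrm{poly}(n)\sqrt{T\log N}$ is attainable.

**Better convergence guarantees.** We have not optimized the constants or the powers of $n$, $d$ and $\rho$, and Proposition 4.4 does not match them. With exact gradients, faster rates in $t$ may be possible.

**Weaker feedback and other constraints.** Feasibility relies on exact answers about the feasible sets and on all players following the method. Algorithm 1 also uses the losses of actions that were not played. Both analyses need the constraint to be shared, since this is what makes unilateral moves reversible. Bandit feedback and player-specific constraints are not covered here.

## Appendix A. Examples and Lower Bounds

**Example A.1 (Internal regret is linear).** Two players each choose one of three colors, and the colors must differ. Unilateral moves join the six feasible profiles in a cycle, and each profile lies on one edge of each player. Orient the cycle. On each edge, give the moving player loss $1$ at the tail and $0$ at the head.

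At every profile $x$, some player then gains $1$ by changing its color $a$ to the unused color $a'$. So there is no GNE. The swap $a\to a'$ is available to that player only at $x$, since the opponent must hold the third color. The regret for this swap therefore equals the number of visits to $x$. For any feasible sequence of play, some swap has regret at least $T/6$.

### A.1 Proof of Proposition 4.3

The actions are scalars. Write $s=\frac12(x^{(1)}+x^{(2)})$, $e=\frac12(x^{(1)}-x^{(2)})$ and $b=x^{(3)}$. For a small $\mu>0$, let $\mathfrak C=\{x\in[-1,1]^3:|e|\le\mu\}$ and
$$F(x)=\Big(b+\frac{s+b}4-\frac e4,\ \ b-\frac{s+b}4-\frac e4,\ \ -2s-\frac e2\Big)+\mu x .$$
This map is linear and $\langle F(x),x\rangle=\mu\|x\|^2$, so it is $\mu$-strongly monotone. Integrating $F^{(i)}$ in $x^{(i)}$ gives quadratic losses that are strongly convex in the own action. Start at $(0,0,\frac12)$ and let $\bar\eta=\mu/2$. Put $Q=\sqrt{2s^2+b^2}$.

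*Every GNE has $Q=O(\mu)$.* Suppose a GNE has $|b|=1$. By symmetry assume $b=1$. Optimality for player 3 gives $s\ge-O(\mu)$, while $F^{(1)},F^{(2)}\ge\frac12-O(\mu)$. Whichever of players 1 and 2 has the larger action can then profitably lower it, a contradiction.

So $|b|<1$, which gives $F^{(3)}=0$ and $s=O(\mu)$. Now $F^{(1)}$ and $F^{(2)}$ equal $b\pm b/4+O(\mu)$. Unless $b=O(\mu)$ they have the same strict sign, and again one of the two players can improve.

*A limiting flow.* Let $h=\min\{|b|,|s+b|/4\}$ and consider
$$\dot s=\mathrm{median}\Big(0,\,-b-\frac{s+b}4,\,-b+\frac{s+b}4\Big)=-b+\mathrm{sign}(b)h,\qquad\dot b=2s.\tag{2}$$
The field is Lipschitz and positively homogeneous. Write $(\sqrt2s,b)=Q(\cos\varphi,\sin\varphi)$. Then $Q^2\dot\varphi=\sqrt2(Q^2-|b|h)\ge Q^2/2$ and
$$\frac{d\log Q}{d\varphi}=\frac{\sqrt2\,s\,\mathrm{sign}(b)\,h}{Q^2-|b|h}.$$
For $sb>0$ we have $h(s,b)\ge h(-s,b)$, strictly near $s=b$. Pairing these two points shows that the integral over a full turn is positive. Hence there are constants $\tau$ and $\kappa\ge4$ such that every solution satisfies $Q(\tau)\ge4Q(0)$, and $Q(0)/\kappa\le Q\le\kappa Q(0)$ on $[0,\tau]$.

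*The iterates follow the flow.* Measure time by the sum of the step sizes, and suppose the play is inside $(-\frac12,\frac12)^3$. Group the sweeps into windows of length $\Delta\in[\sqrt\mu,2\sqrt\mu]$. Let $p_i=-F^{(i)}$ at the start of a window. During the window $F$ changes by $O(\Delta)$.

Each projected step lies between $0$ and the unprojected step. So for $i=1,2$, the displacement of $x^{(i)}$ is within $O(\Delta^2)$ of the interval between $0$ and $\Delta p_i$. The displacement of $s$ differs from both by at most $2\mu=O(\Delta^2)$. It is therefore within $O(\Delta^2)$ of the interval between $0$ and $\Delta\cdot\mathrm{median}(0,p_1,p_2)$.

If $-F^{(1)}$ and $-F^{(2)}$ stay positive, sweep $j$ raises $\min\{x^{(1)},x^{(2)}\}$ by at least $\eta_j(\min\{p_1,p_2\}-O(\Delta))$, because unprojected steps have length at most $\mu$. The case of two negative values is symmetric. In all other cases the median is $O(\Delta)$.

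Thus $s$ moves by $\Delta\cdot\mathrm{median}(0,p_1,p_2)+O(\Delta^2)$, and $b$ moves by $\Delta p_3+O(\Delta^2)$. By the discrete Gronwall inequality, $(s,b)$ stays within $O(\sqrt\mu)$ of the solution of (2) for time $\tau$.

*Conclusion.* Let $Q_0=1/(8\kappa)$ and take $\mu$ small. Suppose a sweep starts with $Q\in[Q_0,2Q_0]$. For the next $\tau$ time units the play stays in $(-\frac12,\frac12)^3$ with $Q\ge Q_0/(2\kappa)$. If that much time elapses, it ends with $Q\ge3Q_0$. Initially $Q=\frac12$, and one sweep changes $Q$ by $O(\mu)$. So $Q\ge Q_0/(2\kappa)$ forever, whereas every GNE has $Q=O(\mu)$. ∎

### A.2 Proof of Proposition 4.4

Let $b=1/(2\sqrt n)$, $u=(b,\dots,b)$, $\nu^{(i)}(x)=\frac12(x^{(i)}-b)^2$, and
$$\mathfrak C=\{x\in[-b,b]^n:|x^{(i)}-x^{(j)}|\le2/\rho\text{ for all }i,j\}.$$
At any $x\ne u$, a player with the smallest action can profitably raise it. So $u$ is the only GNE.

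The sets $\mathfrak C_j=\mathfrak C\cap\{\sum_ix^{(i)}\le(n+4j)/\rho\}$, $j\ge0$, also satisfy Assumption 2.4. We claim that on the instance $\mathfrak C$, almost surely $x_t\in\mathfrak C_{t-1}$.

For $t=1$ this holds because $x_1$ is chosen before any feedback. Suppose $x_1,\dots,x_t\in\mathfrak C_{t-1}$. Feasible sets in $\mathfrak C$ have length at most $4/\rho$, so those observed so far are the same for $\mathfrak C$ and $\mathfrak C_t$. Hence $x_{t+1}$ has the same law on both instances, and it lies in $\mathfrak C_t$.

For $t\le\sqrt n\rho/32$ we conclude that
$$\|x_t-u\|\ge\frac{nb-(n+4t)/\rho}{\sqrt n}\ge\frac12-\frac18-\frac18 .\qquad∎$$

## Appendix B. Feasibility: Missing Proofs

**Proof of Theorem 4.1.** We use induction on $t$. A restart round plays a convex combination of $z_k\in\mathfrak C$ and a point of the cube $[-1/\rho,1/\rho]^d\subseteq\mathfrak C$. In every other transition of either algorithm, at most one player $i$ changes its action, and the new action lies in $\mathcal X^{(i)}(x_t^{(-i)})$. ∎

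## Appendix C. Convergence: Missing Proofs

We use three standard inequalities.

- **Efron–Stein.** Let $W$ have independent blocks, and let $W^{[i]}$ be $W$ with block $i$ redrawn. Then $\operatorname{Var}f(W)\le\frac12\sum_i\mathbb E(f(W)-f(W^{[i]}))^2$.
- **Brascamp and Lieb (1976).** Let $X$ be $\mathcal N(y,\sigma^2I)$ conditioned on a convex body. Then $\operatorname{Var}f(X)\le\sigma^2\,\mathbb E\|\nabla f(X)\|^2$.
- **Azuma–Hoeffding in Euclidean space (Pinelis, 1994).** Martingale differences with $\|D_k\|\le b_k$ satisfy $\Pr(\|\sum_kD_k\|\ge z)\le2\exp\big(-z^2/(2\sum_kb_k^2)\big)$.

### C.1 Technical Results

In the first three lemmas we fix a phase, condition on its past, and drop the index $k$. The constants hidden in these lemmas do not depend on $c_0$.

The update and the condition $\eta_{k-1}\le2\eta_k$ give $\|y-z\|\le R\le1$. For large $c_0$ we have $\Lambda\ge\max\{d,\,d\log\rho,\,2\pi\}$. Let
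$$V(x)=\frac{\Lambda\|x-y\|^2}{2R^2},\qquad\gamma(dx)=\frac1Z\,e^{-V(x)}\mathbf 1_{\mathfrak C}(x)\,dx,$$
where $Z$ makes $\gamma$ a probability measure.

The restart profile has density at most $(\rho/R)^d$. It is supported on a cube of volume $(2R/\rho)^d$ that lies in $\mathfrak C$ and within distance $2R$ of $y$. Hence
$$(2R/\rho)^de^{-2\Lambda}\le Z\le(2\pi R^2/\Lambda)^{d/2}\le R^d .$$
Let $f_0$ be the density of the restart profile with respect to $\gamma$. Then
$$f_0\le e^{3\Lambda},\qquad\gamma(\|x-y\|>8R)\le e^{-13\Lambda}.\tag{3}$$
For the second bound, note that $e^{-V}\le e^{-16\Lambda}e^{-V/2}$ on this set, and $\int_{\mathbb R^d}e^{-V/2}\le(2R)^d$.

The first lemma says that sampling from $\gamma$ acts like projecting $y$ onto $\mathfrak C$.

**Lemma C.1.** If $Y\sim\gamma$, then $\mathbb E\langle Y-y,y-u\rangle\le R^2$ for every $u\in\mathfrak C$.

*Proof.* For $s\in[0,1)$, the map $x\mapsto x+s(u-x)$ sends $\mathfrak C$ into itself. Therefore
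$$(1-s)^d\int_{\mathfrak C}e^{-V(x+s(u-x))}dx\le Z,$$
with equality at $s=0$. Differentiating at $0$ gives $\mathbb E\langle\nabla V(Y),Y-u\rangle\le d$. That is, $\mathbb E\langle Y-y,Y-u\rangle\le dR^2/\Lambda\le R^2$. Now subtract $\mathbb E\|Y-y\|^2$. ∎

Let $K_i$ be the Markov kernel of an attempted move by player $i$. The law of $\xi$ is symmetric and $V$ is a sum over players. So $K_i$ is a Metropolis kernel, reversible for $\gamma$. In $L^2(\gamma)$, put $\mathcal E_i(f)=\langle f,(I-K_i)f\rangle$ and $\mathcal E=\sum_i\mathcal E_i$. Explicitly,
$$\mathcal E_i(f)=\tfrac12\,\mathbb E\big[A(Y,\xi_i)\,(f(Y+\xi_i)-f(Y))^2\big].$$
Here $Y\sim\gamma$, the vector $\xi_i$ is an independent proposal in block $i$, and $A$ is the acceptance probability. We extend $f$ by zero outside $\mathfrak C$.

**Lemma C.2.** Every bounded measurable $f\ge0$ satisfies
$$\operatorname{Var}_\gamma f\lesssim\rho^2\Lambda^2\,\mathcal E(f)+e^{-13\Lambda}\|f\|_\infty^2 .$$

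*Proof.* Let $X$ have law $\gamma$ conditioned on $\|x-y\|\le8R$, and let $W\in\mathbb R^d$ be independent of $X$. For $\tau\in[0,13\Lambda]$, put $\alpha=Re^{-\tau}/\Lambda$ and
$$X_\tau=(1-\alpha)X+\alpha W/\rho,\qquad\phi_\tau(x)=\mathbb E[f(X_\tau)\mid X=x],\qquad v(\tau)=\mathbb E\operatorname{Var}(f(X_\tau)\mid X).$$

*Step 1: the law of $X_\tau$ is dominated by $\gamma$.* For every value of $W$ we have $X_\tau\in\mathfrak C$ and $\|X_\tau-X\|\le\alpha$. Hence
$$|V(X_\tau)-V(X)|\le\frac{\Lambda}{R^2}\Big(8R\alpha+\frac{\alpha^2}2\Big)\le9e^{-\tau}.\tag{4}$$
The Jacobian factor $(1-\alpha)^{-d}$ is at most $\exp(2e^{-\tau})$. By (3), so is the normalizing factor in the law of $X$. Thus, conditionally on $W$, the density of $X_\tau$ with respect to $\gamma$ is at most $\exp(13e^{-\tau})$.

*Step 2: $v$ is controlled by $\mathcal E$.* Redrawing block $i$ of $W$ adds $\xi_i=\alpha(W'^{(i)}-W^{(i)})/\rho$ to $X_\tau$. This is exactly the algorithm's proposal for the value $\tau$. Both endpoints lie in $\mathfrak C$, so (4) gives $A(X_\tau,\xi_i)\ge e^{-18}$. Apply Efron–Stein, and then Step 1 conditionally on $(W,W')$:
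$$v(\tau)\le\frac{e^{31}}2\sum_i\mathbb E\big[A(Y,\xi_i)(f(Y+\xi_i)-f(Y))^2\,\big|\,\tau\big].$$
Integrating over $\tau$ gives $J:=\int_0^{13\Lambda}v(\tau)\,d\tau\lesssim\Lambda\,\mathcal E(f)$.

*Step 3: derivatives of $\phi$.* Given $X=x$, the density of $X_\tau$ at $x'$ is $\prod_j(\rho/\alpha)p(w_j)$, where $w_j=\rho(x'_j-x_j)/\alpha+\rho x_j$. The function $p$, extended by zero, is continuously differentiable. So we may differentiate under the integral.

Let $\psi=p'/p$. Then $\mathbb E\psi(W_j)=0$, $\mathbb E\psi(W_j)^2=\pi^2$ and $\mathbb E[W_j\psi(W_j)]=-1$. The logarithmic derivatives of the density in $x_j$ and in $\tau$ are
$$-\frac{\rho(1-\alpha)}\alpha\psi(w_j)\qquad\text{and}\qquad\sum_j\big(1+\psi(w_j)(w_j-\rho x_j)\big).$$
The first has mean zero and is independent across $j$. The second is a sum of independent centered terms, with variance at most $\pi^2(d+\rho^2\|x\|^2)\lesssim\rho^2$. Each derivative of $\phi$ is the covariance of $f(X_\tau)$ with the corresponding logarithmic derivative. By Cauchy–Schwarz,
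$$\mathbb E\|\nabla\phi_\tau(X)\|^2\lesssim\frac{\rho^2}{\alpha^2}v(\tau),\qquad\mathbb E(\partial_\tau\phi_\tau(X))^2\lesssim\rho^2v(\tau).$$

*Step 4: combining the scales.* Choose $\tau_1\in[0,1]$ and $\tau_0\in[13\Lambda-1,13\Lambda]$ with $v(\tau_0),v(\tau_1)\le J$. Brascamp–Lieb with $\sigma^2=R^2/\Lambda$ gives $\operatorname{Var}\phi_{\tau_1}(X)\lesssim\rho^2\Lambda J$. Cauchy–Schwarz in $\tau$ gives $\mathbb E(\phi_{\tau_0}(X)-\phi_{\tau_1}(X))^2\lesssim\rho^2\Lambda J$. Therefore
$$\operatorname{Var}f(X_{\tau_0})=v(\tau_0)+\operatorname{Var}\phi_{\tau_0}(X)\lesssim\rho^2\Lambda^2\mathcal E(f).$$
By Step 1, the law of $X_{\tau_0}$ is within total variation $O(e^{-13\Lambda})$ of $\gamma$. Apply this to the function $(f-\mathbb Ef(X_{\tau_0}))^2\le\|f\|_\infty^2$ to finish. ∎

**Lemma C.3 (One phase).** With probability at least $1-e^{-\Lambda}$, all profiles of the phase are within distance $8R$ of $y$. The law of the last profile is within total variation $e^{-\Lambda}$ of $\gamma$.

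*Proof.* A round of player $i$ maps a density $f$ to $f-\frac1{2n}(I-K_i)f$, which does not increase the supremum. By (3), each profile is farther than $8R$ from $y$ with probability at most $e^{-10\Lambda}$. Since $m\lesssim\Lambda^6e^{2\Lambda}$, a union bound gives the first claim.

Consider one sweep, with successive densities $f=f^0,f^1,\dots,f^n$. Put $D_i=\|f^{i-1}\|^2-\|f^i\|^2$ and $D=\sum_iD_i$, with norms in $L^2(\gamma)$. Since $0\preceq I-K_i\preceq2I$,
$$D_i\ge\frac{\mathcal E_i(f^{i-1})}{2n},\qquad\|f^i-f^{i-1}\|^2\le\frac{\mathcal E_i(f^{i-1})}{2n^2}\le\frac{D_i}n .$$
It follows that $\|f-f^{i-1}\|^2\le D$ and
$$\mathcal E_i(f)\le2\mathcal E_i(f^{i-1})+4\|f-f^{i-1}\|^2\le4nD_i+4D .$$
Thus $\mathcal E(f)\le8nD$.

Let $\chi_j$ be the variance under $\gamma$ of the density after $j$ sweeps. Lemma C.2 and (3) give
$$\chi_j\le B(\chi_j-\chi_{j+1})+O(e^{-7\Lambda})$$
for some $1\le B\lesssim n\rho^2\Lambda^2$. Hence $\chi_j\le e^{3\Lambda-j/B}+O(e^{-7\Lambda})$. For large $c_0$ the phase has at least $10\Lambda B$ sweeps. The final total variation is then at most $\sqrt{\chi_j}\le e^{-\Lambda}$. ∎

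We now restore the phase index. Let $\mathcal F_k$ be the history before phase $k$, and let $E_k$ be the event in the first claim of Lemma C.3. For large $c_0$ we have $\sum_k\Pr(E_k^c)\le\delta/2$. For a set $S$ of players, $x^S$ denotes the corresponding subvector.

**Lemma C.4 (Descent inequality).** There are $\mathcal F_{k+1}$-measurable vectors $\Delta_k$ with $\mathbb E[\Delta_k\mid\mathcal F_k]=0$ and $\|\Delta_k\|\le64\eta_k$ such that the following holds on $E_k$. For every $S$, and every $u^S$ such that $(u^S,x_t^{-S})\in\mathfrak C$ for some $t\in\mathcal P_k$,
$$\|y_{k+1}^S-u^S\|^2\le\|y_k^S-u^S\|^2-\frac{2\eta_k}{m_k}\sum_{t\in\mathcal P_k}\langle g_t^S+\lambda_kx_t^S,\,x_t^S-u^S\rangle+2\langle\Delta_k^S,y_k^S-u^S\rangle+O(\eta_k^2).$$

*Proof.* Let $\zeta_k=(z_{k+1}-y_k)\mathbf 1_{E_k}$, $\bar\zeta_k=\mathbb E[\zeta_k\mid\mathcal F_k]$ and $\Delta_k=\zeta_k-\bar\zeta_k$. Then $\|\zeta_k\|\le32\eta_k$.

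For $z,u\in\mathfrak C$ we have $|\langle z-y_k,y_k-u\rangle|\le4$. Also $e^{-\Lambda_k}\le k^{-2}\le16\eta_k^2$. So Lemmas C.1 and C.3 give, for all $u\in\mathfrak C$ at once,
$$\langle\bar\zeta_k,y_k-u\rangle\le R_k^2+12e^{-\Lambda_k}\lesssim\eta_k^2 .$$
Apply this to $u=(u^S,x_t^{-S})$. On $E_k$ the coordinates outside $S$ contribute $O(\eta_k^2)$. Hence $\langle\bar\zeta_k^S,y_k^S-u^S\rangle\lesssim\eta_k^2$.

On $E_k$ we also have
$$y_{k+1}-y_k=\bar\zeta_k+\Delta_k-\frac{\eta_k}{m_k}\sum_{t\in\mathcal P_k}(g_t+\lambda_kx_t),$$
and this vector has norm $O(\eta_k)$. Expand $\|y^S_{k+1}-u^S\|^2$ around $y_k^S$. In the gradient terms, replacing $y_k$ by $x_t$ costs $O(\eta_k^2)$. ∎

The last lemma is a standard moment generating function argument; compare Harvey et al. (2019).

**Lemma C.5.** Let $\kappa\ge1$, $q_k\in(0,1]$ and $\beta_k>0$ be deterministic. Let $e_k\ge0$ be $\mathcal F_k$-measurable, with $e_{k_0}\le\kappa\beta_{k_0}$. Suppose that for all $k\ge k_0$:

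- on $E_k$ we have $e_{k+1}\le(1-q_k)e_k+Y_k+\kappa\eta_k^2$, where $\mathbb E[Y_k\mid\mathcal F_k]=0$ and $|Y_k|\le\kappa\eta_k\sqrt{e_k}$;
- $\eta_k^2\le\kappa q_k\beta_{k+1}$ and $\beta_k\le(1+q_k/2)\beta_{k+1}$.

Let $I_k$ be the indicator of $E_{k_0}\cap\dots\cap E_{k-1}$. Then $\mathbb E\big[I_k\exp(e_k/(4\kappa^3\beta_k))\big]\le\exp(1)$ for all $k\ge k_0$.

*Proof.* Put $B_k=4\kappa^3\beta_k$. The case $k=k_0$ is clear. By Hoeffding's lemma,
$$\mathbb E[I_{k+1}\exp(e_{k+1}/B_{k+1})\mid\mathcal F_k]\le I_k\exp\Big(\frac{(1-7q_k/8)e_k}{B_{k+1}}+\frac{q_k}4\Big)\le I_k\exp\Big(\Big(1-\frac{q_k}4\Big)\frac{e_k}{B_k}+\frac{q_k}4\Big).$$
Take expectations, and apply Jensen's inequality to the concave map $x\mapsto x^{1-q_k/4}$. The claim follows by induction. ∎

### C.2 Convergence Results

**Proof of Theorem 4.2.** Suppose a deterministic $u\in\mathfrak C$ satisfies (1) for the map $F+\lambda_kI$, with some $\mu\le1$. On $E_k$ we have $\|x_t-u\|^2\ge\frac12\|y_k-u\|^2-O(\eta_k^2)$ for $t\in\mathcal P_k$. Lemma C.4 for the set of all players then gives, on $E_k$,
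$$\|y_{k+1}-u\|^2\le(1-\mu\eta_k)\|y_k-u\|^2+Y_k+O(\eta_k^2),\tag{5}$$
where
$$Y_k=2\Big\langle\Delta_k-\frac{\eta_k}{m_k}\sum_{t\in\mathcal P_k}(g_t-F(x_t)),\ y_k-u\Big\rangle .$$
This term has conditional mean zero, and $|Y_k|\lesssim\eta_k\|y_k-u\|$.

*Part 2.* Let $e_k=\|y_k-u\|^2$, $\beta_k=1/(\mu^2k)$ and $k_0=\lceil8/\mu\rceil$. For $k\le k_0$ we have $e_k\le4\le36\beta_k$. For $k\ge k_0$ we have $q_k:=\mu\eta_k=2/k$, and Lemma C.5 applies with a universal $\kappa$.

By Markov's inequality and a union bound, with probability at least $1-\delta$ all $E_k$ hold and $e_k\lesssim\beta_k\log(2k/\delta)$ for all $k$. For $t\in\mathcal P_k$ we then have $\|x_t-y_k\|^2\lesssim\eta_k^2\lesssim\beta_k$. Since $k\le t\le km_t$, the claim follows.

*Regularized equilibria.* Let $F$ be monotone and $\lambda>0$. The map $F+\lambda I$ is $\lambda$-strongly monotone. Its unique variational equilibrium $u_\lambda$ satisfies (1) for this map with $\mu=\lambda$. We recall three standard facts.

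First, $\mathrm{Gap}(u_\lambda)\le\lambda\max_{v\in\mathfrak C}\langle u_\lambda,v-u_\lambda\rangle\le\lambda$.

Second, adding the variational inequalities for $u_\lambda$ and $u_{\lambda'}$ gives $\langle\lambda u_\lambda-\lambda'u_{\lambda'},u_\lambda-u_{\lambda'}\rangle\le0$. Hence $\|u_\lambda-u_{\lambda'}\|\le|\lambda-\lambda'|/\lambda$.

Third, the variational equilibria of $F$ form a nonempty closed convex set, with a least-norm point $u^*$. The same inequality with $\lambda'=0$ gives $\|u_\lambda\|\le\|u^*\|$. Every limit point of $u_\lambda$ as $\lambda\to0$ has gap zero, so $u_\lambda\to u^*$.

*Part 3.* The proof of Part 2 applies with $u=u_\lambda$ and $\mu=\lambda=\varepsilon/2$. It gives $\|x_t-u_\lambda\|\le\varepsilon/(4L)$ after the stated number of rounds. The gap is $(L+1)$-Lipschitz, so $\mathrm{Gap}(x_t)\le\varepsilon$.

*Part 1.* Let $e_k=\|y_k-u_{\lambda_k}\|^2$. We have $\|u_{\lambda_{k+1}}-u_{\lambda_k}\|\lesssim1/k\lesssim\eta_k^2$. So (5) gives, on $E_k$,
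$$e_{k+1}\le(1-q_k)e_k+Y_k+O(\eta_k^2),\qquad q_k=\eta_k\lambda_k=\frac{\log^2(k+1)}{16k}.$$
Take $\beta_k=1/\log^2(k+1)$. Then $\eta_k^2=q_k\beta_k$ and $\beta_k/\beta_{k+1}=1+O(1/k)$. So Lemma C.5 applies for every large $k_0$, with $\kappa$ depending on $k_0$.

By Markov's inequality and Borel–Cantelli, $e_k=O(\beta_k\log k)\to0$ almost surely on $\bigcap_{k\ge k_0}E_k$. Almost surely this intersection occurs for all large $k_0$. On it, $\|x_t-y_k\|\le32\eta_k$ for $t\in\mathcal P_k$ and $k\ge k_0$. Since $u_{\lambda_k}\to u^*$, we get $x_t\to u^*$. ∎

**Proof of Proposition 4.5.** If the players in a set $S$ move in the same round, the new profile is
$$x+\sum_{i\in S}\xi_i=\Big(1-\frac{|S|}n\Big)x+\frac1n\sum_{i\in S}(x+n\xi_i).$$
It lies in $\mathfrak C$ by convexity.

Two positions coincide with probability at most $n^2/H\le\delta$. Condition on distinct positions. The segment tested for a move equals the segment tested for its reverse, so the kernels $K_i$ are still reversible.

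The test enters the analysis in only one other place, Step 2 of Lemma C.2. There, the points of the segment have the form $(1-\alpha)X+\alpha w/(2n\rho)$ with $\|w\|_\infty\le2n-1$. They lie in $\mathfrak C$, so the test is passed.

Idle rounds do not change the profile, so Lemma C.3 holds. The remaining proofs use only that lemma and the facts that $m_k$ is nondecreasing and $m_k\lesssim m_{\lceil k/2\rceil}$. ∎

## Appendix D. Regret Bounds

### D.1 An invariant measure and a concentration bound

Let $K=\sum_i|A^{(i)}|\le nN$. Let $\Theta$ be either $\mathbb R^K$ with Lebesgue measure, or a single score vector with unit mass. On $\Omega=\mathfrak C\times\Theta$, with counting measure on $\mathfrak C$, define
$$M(dx,d\theta)=e^{U_\theta(x)}\,dx\,d\theta,\qquad U_\theta(x)=\sum_i\theta^{(i)}(x^{(i)}).$$
Norms of functions in this appendix are in $L^2(M)$. We write $r_t$ for the instantaneous regrets of round $t$, which allows the losses to change. We need three observations.

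*Draws are orthogonal projections.* A draw by player $j$ samples $x^{(j)}$ from its conditional law under $M$ given $(x^{(-j)},\theta)$. It therefore acts on densities as the conditional expectation $P_j$. This is the orthogonal projection onto functions of $(x^{(-j)},\theta)$.

*Score updates preserve $M$.* For $\Theta=\mathbb R^K$, let $S_t(x,\theta)=(x,\theta+\eta r_t(\cdot\,;x))$. For fixed $x$ this is a translation. It leaves $U_\theta(x)$ unchanged, because $r_t^{(i)}(x^{(i)};x)=0$. So $S_t$ is an $M$-preserving bijection.

*The weighted regret is conditionally centered.* Fix a player $i$. Let $p_\theta(a)\propto\exp\theta^{(i)}(a)$ be the distribution on all of $A^{(i)}$, and put
$$h_t(x,\theta)=\sum_ap_\theta(a)\,r_t^{(i)}(a;x)=p_\theta\big(\mathcal X^{(i)}(x^{(-i)})\big)\,\big(\nu_t^{(i)}-P_i\nu_t^{(i)}\big)(x,\theta).$$
Then $|h_t|\le1$ and $P_ih_t=0$. Moreover $|h_t\circ S_s-h_t|\le\eta$ for all $s$ and $t$. Indeed, the derivative of $h_t$ in the score direction $r_s$ is a covariance under $p_\theta$ of two functions bounded by $1$.

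The next lemma uses the operator-norm approach to concentration for Markov chains (see Lezaud, 1998), but it needs no spectral gap.

**Lemma D.1.** Let $\omega_{s+1}$ be obtained from $\omega_s\in\Omega$ by an $M$-preserving bijection $S_s$, followed by a draw of the player $j\equiv s\pmod n$. Let $\omega_1$ have density $f_1\in L^2(M)$. Fix $i$, and suppose that $|h_t|\le1$, $P_ih_t=0$ and $|h_t\circ S_s-h_t|\le\epsilon$ for all $s,t$. Then for all $\lambda>0$ and all nonnegative $\varphi\in L^2(M)$,
$$\mathbb E\Big[e^{\lambda\sum_{s\le t}h_s(\omega_s)}\varphi(\omega_{t+1})\Big]\le\|f_1\|\,\|\varphi\|\exp\big(\lambda n+\lambda n\epsilon t+2n^2\lambda^2t\big).$$

*Proof.* Define $f_{s+1}=P_j\big[(e^{\lambda h_s}f_s)\circ S_s^{-1}\big]$ with $j\equiv s$. These functions are nonnegative and nonzero. The left side equals $\int f_{t+1}\varphi\,dM$, so it suffices to bound $\|f_{t+1}\|$.

Write $\langle h\rangle_f=\int hf^2\,dM/\|f\|^2$, where $h$ is any one of the functions $h_1,h_2,\dots$. We follow $\|f\|$ and $\langle h\rangle_f$ through the three operations of step $s$.

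1. *Multiplication by $e^{\lambda h_s}$.* The derivative in $\lambda$ of $\langle h\rangle_{e^{\lambda h_s}f}$ is twice a covariance of $h$ and $h_s$. So $\langle h\rangle_f$ grows by at most $2\lambda$. The derivative of $\log\|e^{\lambda h_s}f\|$ is $\langle h_s\rangle_{e^{\lambda h_s}f}$. So $\log\|f\|$ grows by at most $\lambda\langle h_s\rangle_f+\lambda^2$.
2. *Composition with $S_s^{-1}$.* The norm is unchanged, and $\langle h\rangle_f$ grows by at most $\epsilon$.
3. *Projection.* Let $\vartheta_s$ be the angle between the function and its projection. Then $\log\|f\|$ changes by $\log\cos\vartheta_s\le-\frac12\sin^2\vartheta_s$. Unit vectors $f,g$ at angle $\vartheta_s$ satisfy
$$\Big|\int h(f^2-g^2)\,dM\Big|\le\|f-g\|\,\|f+g\|=2\sin\vartheta_s .$$
So $\langle h\rangle_f$ grows by at most $2\sin\vartheta_s$.

Immediately after a projection $P_i$, the function $f$ depends only on $(x^{(-i)},\theta)$. Then $\langle h\rangle_f=0$, because $P_ih=0$. Such a projection occurs once in every $n$ steps. So for $s>n$,
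$$\langle h_s\rangle_{f_s}\le\sum_{s'=s-n+1}^{s-1}(2\lambda+\epsilon+2\sin\vartheta_{s'}).$$
For $s\le n$ we use $\langle h_s\rangle_{f_s}\le1$. Summing the changes of $\log\|f\|$ gives
$$\log\frac{\|f_{t+1}\|}{\|f_1\|}\le\lambda n+\sum_{s\le t}\Big(\lambda(n-1)(2\lambda+\epsilon)+\lambda^2+2\lambda(n-1)\sin\vartheta_s-\tfrac12\sin^2\vartheta_s\Big).$$
The last two terms in the sum add up to at most $2\lambda^2(n-1)^2$. Finally, $2(n-1)+1+2(n-1)^2\le2n^2$. ∎

### D.2 Proof of Theorem 5.1

**Part 1.** *Smoothing the start.* Consider the same process with $\theta_1$ uniform on $[0,1/T]^K$. Along any fixed path $(x_1,\dots,x_T)$, this changes the probability of each draw by a factor of at most $e^{1/T}$. The regret depends only on the path. So it suffices to prove the bound for the smoothed process, with failure probability $\delta/e$.

Let $\omega_t=(x_t,\theta_t)$. Its initial density satisfies $\|f_1\|^2\le\sup f_1\le T^K$. Up to time $T+1$, all scores lie in $[-T,2T]$.

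*Concentration while the scores are bounded.* Let $B=c_1(N\log(2T)+\log(1/\delta))$ for a large universal constant $c_1$. Let $\Omega_B$ be the set of states whose scores lie in $[-T,2T]$ and are all at most $B+1$. Then
$$M(\Omega_B)\le N^ne^{n(B+1)}(3T)^K,\qquad\text{so}\qquad\|f_1\|\,\|\mathbf 1_{\Omega_B}\|\le e^{nB}.$$
Put $z=n+n\eta T+4\sqrt{n^3TB}$. Apply Lemma D.1 with $\epsilon=\eta$, $\varphi=\mathbf 1_{\Omega_B}$ and $\lambda=\sqrt{B/(nT)}$. For each player and each $t\le T$, Markov's inequality gives
$$\Pr\Big(\sum_{s\le t}h_s(\omega_s)>z,\ \ \omega_{t+1}\in\Omega_B\Big)\le\exp(nB-4nB+2nB)=e^{-nB}.$$
We have $nTe^{-nB}\le\delta/e$. So with probability at least $1-\delta/e$, for all players and all $t\le T$,
$$\omega_{t+1}\in\Omega_B\quad\Longrightarrow\quad\sum_{s\le t}h_s(\omega_s)\le z.\tag{6}$$

*The scores stay bounded.* For player $i$, let $\Phi_t=\log\sum_a\exp\theta_t^{(i)}(a)$. Then $\Phi_1\le\log N+1$, and Hoeffding's lemma gives
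$$\Phi_{t+1}\le\Phi_t+\eta h_t(\omega_t)+\eta^2/2 .$$
Assume (6). We show by induction that all scores are at most $5\sqrt B$, which is at most $B$.

This holds at time $1$. If it holds at time $t$, then $\omega_{t+1}\in\Omega_B$, since $\eta\le1$. So for every player $i$,
$$\max_a\theta^{(i)}_{t+1}(a)\le\Phi_{t+1}\le\log N+1+\eta z+\frac{\eta^2T}2\le\log N+\frac72+4\sqrt B\le5\sqrt B .$$
This completes the induction.

Since $\theta_1\ge0$, we have $\eta\,\mathrm{Reg}_t^{(i)}\le\max_a\theta_{t+1}^{(i)}(a)$. Therefore $\mathrm{Reg}^{(i)}_t\le5\sqrt{n^3TB}$.

**Part 2.** If $T\le n^3$ the bound is trivial, so assume $T>n^3$. Then $\ell\le T$ and there are $J\le2T/\ell$ blocks.

Let block $b$ have length $\ell_b$, first profile $z_b$ and initial scores $\theta_b$. Put $z_{J+1}=x_{T+1}$ and $U_b=U_{\theta_b}$. Fix a player $i$, and let $G_b$ be the sum of $h_t(x_t,\theta_b)$ over the block.

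Condition on the past of block $b$. Apply Lemma D.1 with $\Theta=\{\theta_b\}$, identity maps $S_s$, $\epsilon=0$ and $\varphi=e^{-U_b/2}$. (The lemma does not depend on which player draws first.) Here $\|f_1\|=e^{-U_b(z_b)/2}$ and $\|\varphi\|\le N^{n/2}$. Hence
$$\mathbb E\Big[\exp\Big(\lambda G_b-\tfrac12\big(U_b(z_{b+1})-U_b(z_b)\big)\Big)\,\Big|\,\text{past}\Big]\le N^{n/2}\exp(\lambda n+2n^2\lambda^2\ell_b).$$
We have $U_1=0$ and $|U_{b+1}-U_b|\le n\eta\ell_b$. Summation by parts gives $\sum_b(U_b(z_{b+1})-U_b(z_b))\le2n\eta T$.

Multiply over the blocks and apply Markov's inequality. With probability at least $1-\delta/n$,
$$\lambda\sum_bG_b\le n\eta T+J\Big(\frac n2\log N+\lambda n\Big)+2n^2\lambda^2T+\log\frac n\delta .$$
Take $\lambda=(n\ell)^{-1/2}$ and use $\eta T\le T/\ell$. This gives
$$\sum_bG_b\lesssim n^{3/2}T\ell^{-1/2}\log(N/\delta).$$
Over block $b$, the potential $\Phi$ grows by at most $\eta G_b+(\eta\ell_b)^2/2$. Thus
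$$\mathrm{Reg}_T^{(i)}\le\frac{\log N}\eta+\sum_bG_b+\frac{\eta\ell T}2\lesssim(nT)^{3/4}\log(N/\delta).$$
A union bound over the players finishes the proof. ∎

**Proof of Corollary 5.2.** The empirical distribution of $x_1,\dots,x_T$ is a $(\max_i\mathrm{Reg}_T^{(i)}/T)$-CCE. This gives the round bound, and existence follows by compactness.

For the restarted method, apply Theorem 5.1 to the $j$-th run with $\delta=2^{-j}$. Regret is subadditive over runs. By Borel–Cantelli, almost surely the regret after $t$ rounds is $O(\sqrt{t\log t})$. So every limit point of the empirical distributions is a CCE. ∎

### D.3 Proof of Theorem 5.3

Let $S$ be a single player or the set of all players. Suppose $k_T$ phases are complete at time $T$. The unfinished phase contributes at most $\min\{T,m_T\}\le\sqrt{m_TT}$, so we may assume $k_T\ge1$.

Lemma C.4 does not use unbiasedness of $g_t$. Work on $\bigcap_kE_k$, which has probability at least $1-\delta/2$. Multiply the inequality of the lemma by the nondecreasing weights $w_k=m_k/(2\eta_k)$ and sum. Since $\|y_k^S-u^S\|\le2$,
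$$\sum_{k\le k_T}\sum_{t\in\mathcal P_k}\langle g_t^S,x_t^S-u^S\rangle\le4w_{k_T}+O\Big(\sum_{k\le k_T}m_k(\eta_k+\lambda_k)\Big)+2\sum_{k\le k_T}w_k\langle\Delta_k^S,y_k^S\rangle+2\Big\|\sum_{k\le k_T}w_k\Delta_k^S\Big\|.$$
The first two terms are $O(m_{k_T}\sqrt{k_T}\log^2(2k_T))$.

The last two sums are martingales that do not depend on $u^S$, and their increments are $O(m_k)$. Apply Azuma–Hoeffding with a union bound over $k_T$ and the $n+1$ choices of $S$. With probability at least $1-\delta/2$, all of these sums are $O\big(m_{k_T}\sqrt{k_T\log(2nk_T/\delta)}\big)$.

Finally, $m_k\lesssim m_{\lceil k/2\rceil}$ implies $k_Tm_{k_T}\lesssim T$. Hence $m_{k_T}\sqrt{k_T}\lesssim\sqrt{m_TT}$, which gives the bound. ∎
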